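# Serverless Adam under Heavy-Tailed and Unequal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Serverless training lets workers learn a common model by communicating only with their neighbors. Gao and Huang proposed D-Adam and CD-Adam for this setting, but the available guarantees for such methods need bounded stochastic gradients. We analyze both algorithms, unchanged and with momentum, under bounded heterogeneity and noise with only a finite $\alpha$-th moment, $1<\alpha\le2$. With the default $(\beta_1,\beta_2)$ and a tuned denominator offset, both attain the optimal sample complexity with linear speedup, despite local steps and compression. When the workers share an objective but have different noise variances, the leading term depends on the harmonic mean of their noise levels, whereas decentralized SGD pays for the quadratic mean. Finally, for finite variance and offsets above the noise and heterogeneity levels, we determine the worst-case error floor up to a constant factor.

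## 1 Introduction

Training data are often spread over many devices and cannot be pooled. With $K$ workers, the learning problem is

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)=\frac1K\sum_{k=1}^K f^{(k)}(\mathbf x),\tag{1}$$

where $f^{(k)}$ is the possibly nonconvex expected loss of worker $k$. A central server can become a bottleneck, so decentralized methods replace it with averaging between neighbors.

Gao and Huang [1] combined this architecture with Adam. In D-Adam, each worker keeps private moment estimates and averages its model every $p$ steps. CD-Adam also compresses the messages. For gradient coordinates bounded by $G$ and noise variance $\sigma^2$, their main theorem bounds the mean squared gradient norm by a constant multiple of

$$(G+1)\Big(\frac{f(\mathbf x_0)-f_*}{\eta T}+\big(G\sqrt{1-\beta_2}+\eta L\big)\frac{\sigma^2}{\tau^2}+\text{network terms}\Big).\tag{2}$$

Here $\eta$ is the learning rate and $\tau$ is the offset in Adam's denominator.

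The noise term in (2) has no factor $1/K$, and part of it does not vanish with $\eta$. The proof sets $\beta_1=0$. It also bounds $\|\nabla f^{(k)}(\mathbf x)-\nabla f(\mathbf y)\|$ by $L\|\mathbf x-\mathbf y\|$, which requires identical local gradients. The recent LoDAdaC analysis [2] includes momentum. However, it treats a variant with a delayed denominator, sends $\beta_2$ to one, and leaves the removal of bounded gradients open. Neither analysis covers heavy tails or shows a benefit from private learning rates, which were the two motivations in [1].

Our contributions concern the original algorithms.

- We prove a convergence bound with momentum, heterogeneous data, unbounded gradients and infinite variance (Theorem 1). It yields the optimal sample complexity with linear speedup (Corollary 1).
- For finite variance, the number of iterations that CD-Adam needs to reach linear speedup scales as $\rho^{-4}$ in the spectral gap, against $\rho^{-8}$ in [2].
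- Private learning rates adapt to unknown, unequal noise levels. In the leading term, this beats decentralized SGD by an arbitrarily large factor (Theorem 2).
- We prove a lower bound on the error floor that matches Theorem 1 for finite variance and large offsets (Theorem 3).

## 2 Related Works

**Decentralized Training.** Decentralized SGD has linear speedup under finite variance [3], also with local steps [4]. Under heavy tails, optimal rates have been obtained through explicit normalization [5, 6] or clipping [7]. The method of [6] also has near-optimal communication complexity, which we do not claim here. Unequal variances are handled in [8] by giving the workers different sample sizes. In our Theorem 2, all workers sample equally and use the same hyperparameters.

**Adaptive Learning Rate.** Adam [9] can be misled by rare large gradients [10] and, on a network, by disagreement between local denominators [11]. Our lower bound quantifies these two known mechanisms. The decentralized adaptive methods of [2, 11, 12] assume bounded gradients. The analysis of Local Adam in [13] uses clipping and a server that averages the optimizer states.

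The optimal heavy-tailed rate was established in [14, 15], and [14] also noted the analogy between adaptive methods and clipping. Single-machine Adam under heavy tails is studied in [16–19]. In particular, [18] examines the offset and [19] finds a phase transition at tail index $6/5$. Our subject is the interaction of many private denominators, and we claim no priority for the case $K=1$.

**Efficient Communication.** CD-Adam uses Choco-Gossip [20], whose standard contraction rate is $\rho^2\delta/82$ for compression quality $\delta$. Other protocols are faster, using linear compressors [21] or repeated compression with acceleration [22]. We show that the original protocol has rate $\rho\delta/12$ with a network-independent consensus step.

## 3 Preliminary Knowledge

### 3.1 Problem Setup

Workers $k$ and $l$ exchange messages only if $w_{kl}>0$.

**Definition 1.** The mixing matrix $W=[w_{kl}]$ is symmetric and doubly stochastic. With $J=\mathbf 1\mathbf 1^T/K$, its spectral gap is $\rho=1-\|W-J\|_2\in(0,1]$.

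We assume $f_*=\inf f>-\infty$ and fix $\Delta>0$ with $f(\mathbf x_0)-f_*\le\Delta$.

### 3.2 Notations

Vector operations are coordinatewise, $\|\cdot\|$ is the Euclidean or Frobenius norm, and a bar denotes an average over workers. The expectation $\mathbb E_t$ is conditional on the history $\mathcal F_t$ before sampling at iteration $t$. Worker $k$ observes $\mathbf g_t^{(k)}=\nabla f^{(k)}(\mathbf x_t^{(k)})+\boldsymbol\xi_t^{(k)}$. As is usual under heavy tails, we measure stationarity by

$$\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar{\mathbf x}_t)\|.$$

## 4 Adaptive Decentralized Training Approach

We recall the algorithms of [1]. All workers start from $\mathbf x_0$, with $\mathbf m_{-1}^{(k)}=\mathbf v_{-1}^{(k)}=0$.

### 4.1 Decentralized Adam

At iteration $t$, worker $k$ computes

$$\begin{aligned}
\mathbf m_t^{(k)}&=\beta_1\mathbf m_{t-1}^{(k)}+(1-\beta_1)\mathbf g_t^{(k)},\\
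\mathbf v_t^{(k)}&=\beta_2\mathbf v_{t-1}^{(k)}+(1-\beta_2)(\mathbf g_t^{(k)})^2,\\
\mathbf x_{t+1/2}^{(k)}&=\mathbf x_t^{(k)}-\eta\,\mathbf m_t^{(k)}\big/\big(\sqrt{\mathbf v_t^{(k)}}+\tau\big).
\end{aligned}$$

If $p$ divides $t+1$, D-Adam sets $\mathbf x_{t+1}^{(k)}=\sum_l w_{kl}\mathbf x_{t+1/2}^{(l)}$. Otherwise $\mathbf x_{t+1}^{(k)}=\mathbf x_{t+1/2}^{(k)}$.

### 4.2 Decentralized Adam with Compressed Communication

**Definition 2.** A map $Q$, possibly using fresh randomness, is a $\delta$-contraction if $\mathbb E\|\mathbf x-Q(\mathbf x)\|^2\le(1-\delta)\|\mathbf x\|^2$ for all $\mathbf x$, where $0<\delta\le1$.

CD-Adam keeps public copies $\hat{\mathbf x}^{(k)}$, initialized at $\mathbf x_0$ and constant between communications. Its communication step is

$$\mathbf x_{t+1}^{(k)}=\mathbf x_{t+1/2}^{(k)}+\gamma\sum_l w_{kl}(\hat{\mathbf x}_t^{(l)}-\hat{\mathbf x}_t^{(k)}),\qquad
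\hat{\mathbf x}_{t+1}^{(k)}=\hat{\mathbf x}_t^{(k)}+Q(\mathbf x_{t+1}^{(k)}-\hat{\mathbf x}_t^{(k)}).$$

We take $\gamma=\delta/12$. The pseudocode for CD-Adam in [1] has $\mathbf g$ in place of $\mathbf m$ in the local step. That reading is our case $\beta_1=0$.

## 5 Convergence Analysis

### 5.1 Assumptions

**Assumption 1 (Smoothness).** Every $\nabla f^{(k)}$ is $L$-Lipschitz.

**Assumption 2 (Bounded noise moment).** Given $\mathcal F_t$, the vectors $\boldsymbol\xi_t^{(k)}$ are centered and independent across workers. For some $\alpha\in(1,2]$,

$$\sum_{j=1}^d\mathbb E_t|\xi_{t,j}^{(k)}|^\alpha\le\sigma_k^\alpha,\qquad \sigma:=\max_k\sigma_k.$$

**Assumption 3 (Bounded heterogeneity).** For all $\mathbf x$, $\frac1K\sum_k\|\nabla f^{(k)}(\mathbf x)-\nabla f(\mathbf x)\|^2\le\zeta^2$.

With independent sampling, the assumptions of [1] imply these with $\alpha=2$ and $\zeta^2\le dG^2$. A Euclidean moment bound implies Assumption 2 after multiplying $\sigma_k$ by $d^{1/\alpha-1/2}$.

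### 5.2 Convergence Rate

**Challenges.** Each denominator is correlated with the gradients stored in the momentum, and $\mathbf v_t^{(k)}$ may have infinite mean. The denominators also differ across workers, so the heterogeneous parts of the gradients no longer cancel on averaging. We charge each gradient immediately for the whole displacement that it will cause. The resulting step is a gradient step with a predictable weight, plus a remainder that behaves like a clipping error.

Throughout, $0\le\beta_1<1$ and

$$0<b:=1-\beta_2\le(1-\beta_1)/100.\tag{3}$$

This includes the default $(\beta_1,\beta_2)=(0.9,0.999)$. Let $\kappa=\rho$ for D-Adam and $\kappa=\rho\delta/12$ for CD-Adam, and put

$$s=\frac\eta\tau,\qquad \lambda=\frac\tau{\sqrt b},\qquad \tilde\sigma^2=\sigma^\alpha\lambda^{2-\alpha},\qquad \Gamma=\frac p\kappa,\qquad \Gamma'=\Gamma+\frac1{\kappa^2}.$$

Thus $s$ is the effective step size, $\lambda$ is the implicit clipping level, and $\tilde\sigma^2$ bounds the variance at that level. The letter $C$ denotes constants depending only on $\beta_1$.

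**Theorem 1.** *There is $\theta>0$, depending only on $\beta_1$, with the following property. Under Assumptions 1–3, let $\tau>0$ and $Ls\Gamma\le\theta$. Then D-Adam and CD-Adam satisfy, for every $T\ge1$,*

$$\mathcal G_T^2\le C\,\mathcal R\Big(1+\frac{\tilde\sigma^2+\zeta^2+\mathcal R}{\tau^2}\Big),$$

*where*

$$\mathcal R=\frac\Delta{sT}+\frac{Ls\tilde\sigma^2}K+\underbrace{L^2s^2(\Gamma'\tilde\sigma^2+\Gamma^2\zeta^2)}_{\mathcal R_{\rm net}}+\frac{\tilde\sigma^4}{\lambda^2}+\underbrace{\zeta^2\min\Big\{1,\frac{\tilde\sigma^2+\zeta^2}{\tau^2}\Big\}}_{\mathcal R_{\rm het}}.$$

*If all stochastic gradient coordinates are bounded by $G$, then also*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar{\mathbf x}_t)\|^2\le C(1+G/\tau)\mathcal R.$$

**Remark 1.** Take $\alpha=2$ and $\zeta=0$, the case treated by the proof of (2). The last bound divides the term $\eta L\sigma^2/\tau^2$ by $K$. Its floor has order $1-\beta_2$ instead of $\sqrt{1-\beta_2}$, and its network term is linear instead of quadratic in $p$.

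**Corollary 1.** *Under Assumptions 1–3, let $\varepsilon>0$ and $N=(\sigma/\varepsilon)^{\alpha/(\alpha-1)}$. If $\alpha<2$, assume $bN\ge1+\zeta^2/\varepsilon^2$, which holds for small $\varepsilon$ when $\sigma>0$. Set*

$$\tau=\varepsilon\sqrt b\,\max\Big\{N,\frac{1+\zeta^2/\varepsilon^2}b\Big\},\qquad \eta=\frac\tau{L\Phi},\qquad \Phi=\frac NK+\sqrt{\Gamma'N}+\Gamma\Big(\frac1\theta+\frac\zeta\varepsilon\Big).$$

*Then both algorithms have $\mathcal G_T\le C\varepsilon$ for all $T\ge L\Delta\Phi/\varepsilon^2$.*

**Remark 2.** For small $\varepsilon$, each worker therefore needs

$$O\Big(\frac{L\Delta\,\sigma^{\alpha/(\alpha-1)}}{K\,\varepsilon^{(3\alpha-2)/(\alpha-1)}}\Big)$$

samples. By [15, Theorem 3.3], for small $\varepsilon$ every zero-respecting method needs $\Omega(L\Delta N/\varepsilon^2)$ samples in total on some $L$-smooth instance with initial gap at most $\Delta$ and $\mathbb E\|\boldsymbol\xi\|^\alpha\le\sigma^\alpha$. The zero-chain oracle behind that bound perturbs one coordinate per query, so it satisfies Assumption 2. The sample complexity above is thus optimal in this class, with no logarithmic loss.

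**Remark 3.** For small $\varepsilon$, the same sample complexity holds with $p=\lfloor\kappa N/(K(K+\zeta/\varepsilon))\rfloor$. The number of communication rounds is then $O\big(L\Delta(K+\zeta/\varepsilon)/(\kappa\varepsilon^2)\big)$, whatever the tail index. For $\alpha=2$ and fixed $L,\Delta,\sigma,\zeta$, CD-Adam reaches linear speedup after $O(K^3p^4\rho^{-4}\delta^{-4})$ iterations. The corresponding expression in [2] is $K^3p^4\rho^{-8}\delta^{-4}$.

Corollary 1 lets $\tau$ grow as $\varepsilon\to0$, so the second moment acts mainly on outliers. The next theorem allows any fixed offset and uses no knowledge of the noise levels.

**Theorem 2.** *Let Assumptions 1–3 hold with $\alpha=2$ and $\zeta=0$. Fix $\tau>0$ and $\beta_1$, and choose*

$$\eta=\sqrt{\frac{K\Delta}{dLT}},\qquad 1-\beta_2=\frac{\ln T}T,\qquad p=o(\sqrt T).$$

*Let $\sigma_{\rm H}=\big(\frac1K\sum_k(\sigma_k+\tau)^{-1}\big)^{-1}$. For all sufficiently large $T$, both algorithms satisfy*

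$$\mathcal G_T^2\le C\sigma_{\rm H}\bigg[\sqrt{\frac{dL\Delta}{KT}}+\frac{\sigma^2}{\tau T}\Big(d\ln T+\frac{\Gamma'KL\Delta}{d\tau^2}\Big)\bigg].$$

**Remark 4.** The second term is $o(T^{-1/2})$, so the leading iteration count is $O(dL\Delta\sigma_{\rm H}^2/(K\varepsilon^4))$. It contains no negative power of $\tau$. Decentralized SGD with any common constant step size needs $\Omega(L\Delta\sigma_{\rm Q}^2/(K\varepsilon^4))$ iterations already for $d=2$, where $\sigma_{\rm Q}^2=\frac1K\sum_k\sigma_k^2$ (Lemma 6). If half of the workers have $\sigma_k\le\sigma_0$, then $\sigma_{\rm H}\le2(\sigma_0+\tau)$ however noisy the others are, while $\sigma_{\rm Q}$ can be arbitrarily large.

**Theorem 3.** *Let $K$ be a multiple of $3$. Fix $L,\alpha,\sigma,\zeta$, either algorithm, and any $W,Q,p,\eta,\tau$ and $(\beta_1,\beta_2)$ as above. There is a one-dimensional convex instance with bounded stochastic gradients, finite $f_*$, and satisfying Assumptions 1–3, on which for every $T$*

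$$\mathcal G_T\ge\frac1{128}\max\bigg\{\frac{\min\{\tilde\sigma^2,\tau^2\}}\lambda,\ \zeta\min\Big\{1,\frac{\sigma+\zeta}\tau\Big\}\bigg\}.$$

**Remark 5.** Let $\alpha=2$ and $\tau\ge\sigma+\zeta>0$. By Theorems 1 and 3, for all small $\eta$ the worst-case value of $\limsup_T\mathcal G_T$ is

$$\Theta\Big(\frac{\sqrt{1-\beta_2}\,\sigma^2+\zeta\sigma+\zeta^2}\tau\Big),$$

with constants depending only on $\beta_1$. On heterogeneous data, only a growing offset removes this floor. Taking $\sigma$ small and $\zeta>0$ in Theorem 3 also shows that (2) cannot hold for general heterogeneous data.

## 6 Conclusion

D-Adam and CD-Adam attain the optimal heavy-tailed sample complexity with linear speedup once their offset is tuned. With a shared objective, their private denominators also discount noisy workers automatically. Two questions remain: whether $\mathcal R_{\rm het}$ is tight for $\alpha<2$, and whether the factor $d$ in Theorem 2 is necessary.

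## Appendix

### A.1 Proof of Theorem 1

The proof adapts the auxiliary sequence used for momentum SGD (see [23]), the comparison with a predictable denominator [24], and weighted telescoping [25].

Plain symbols refer to one coordinate of one worker. For an array $q=(q_{t,j}^{(k)})$, write

$$\langle q\rangle_t=\frac1K\sum_{k,j}\mathbb E\,q_{t,j}^{(k)},\qquad \langle q\rangle=\frac1T\sum_{t<T}\langle q\rangle_t.$$

Let $M=(1-\beta_1)^{-1/2}$ and

$$a(v)=\frac\tau{\sqrt v+\tau},\qquad c(v)=(1-\beta_1)\sum_{i\ge0}\beta_1^i\,a(\beta_2^iv).$$

For $0<q\le1$ we have $a(v)\le a(qv)\le q^{-1/2}a(v)$. Since (3) implies $\beta_1\le\beta_2$, it follows that $a\le c\le\min\{1,2a\}$. Define

$$v_t^-=\beta_2v_{t-1},\qquad a_t=a(v_t),\qquad c_t=c(v_t^-),\qquad \omega_t=a_t|g_t|/\lambda,$$

$$S_t=\frac{m_t}{1-\beta_1},\qquad \phi_t=\beta_1c_tS_{t-1},\qquad y_t=a_tm_t+\phi_{t+1}-\phi_t.$$

The local step is $-sa_tm_t$. The stored momentum would cause a further displacement $-s\phi_t$ if all gradients from time $t$ on were zero. Both $c_t$ and $\phi_t$ are $\mathcal F_t$-measurable, and

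$$a_t\le c_t\le1,\qquad \omega_t\le1-a_t.\tag{4}$$

Communication preserves the average. Hence $\mathbf z_t=\bar{\mathbf x}_t-s\bar{\boldsymbol\phi}_t$ satisfies $\mathbf z_0=\mathbf x_0$ and $\mathbf z_{t+1}=\mathbf z_t-s\bar{\mathbf y}_t$.

Split $\mathbf h_t^{(k)}=\nabla f^{(k)}(\mathbf x_t^{(k)})$ as $h=u+r+e$, where

$$\mathbf u_t=\nabla f(\mathbf z_t),\qquad \mathbf r_t^{(k)}=\nabla f^{(k)}(\mathbf z_t)-\mathbf u_t,\qquad \mathbf e_t^{(k)}=\mathbf h_t^{(k)}-\nabla f^{(k)}(\mathbf z_t).$$

Finally, put

$$\mu_t=\mathbb E_ty_t,\qquad n_t=y_t-\mu_t,\qquad \hat\omega_t=\mathbb E_t\omega_t,\qquad B_t=\mathbb E_t\big[\omega_t|g_t|\mathbf 1_{|\xi_t|>|h_t|}\big],$$

$$D=\langle cu^2\rangle,\qquad H=\langle ch^2\rangle,\qquad \mathcal E=L^2\langle(x-z)^2\rangle.$$

Assumptions 1 and 3 give

$$\langle e^2\rangle\le\mathcal E,\qquad H\le3(D+\zeta^2+\mathcal E).\tag{5}$$

These quantities are finite. Indeed, (6) below bounds $a_tm_t$ and $\phi_t$, and Lemma 5 controls the communication steps.

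**Lemma 1.** *The following bounds hold.*

*(a)* $|y_t-c_tg_t|\le Mc_t\omega_t|g_t|$ *and* $|y_t|\le4M\lambda\omega_t$.

*(b)* $|\mu_t-c_th_t|\le Mc_t(2\hat\omega_t|h_t|+B_t)$ *and* $\langle B^2\rangle\le16\tilde\sigma^4/\lambda^2$.

*(c)* $\langle n^2\rangle\le16M^2\tilde\sigma^2$.

*(d)* $\langle av\rangle\le8(H+\tilde\sigma^2)$.

*(e)* $\langle\phi^2\rangle_t\le C\tilde\sigma^2+C\sum_{i=1}^t\beta_1^{i/2}\langle ch^2\rangle_{t-i}$.

*Proof.* (a) Since $S_t=\sum_{i=0}^t\beta_1^ig_{t-i}$ and $\beta_1^2/\beta_2\le\beta_1$, Cauchy–Schwarz gives

$$|S_t|\le M\sqrt{v_t/b}.\tag{6}$$

The identity $c(v)=(1-\beta_1)a(v)+\beta_1c(\beta_2v)$ gives $y_t=c(v_t)S_t-\phi_t$. Therefore

$$y_t=c_tg_t-(c_t-c(v_t))S_t=c(v_t)g_t-(c_t-c(v_t))\beta_1S_{t-1}.\tag{7}$$

For $0<q\le1$,

$$a(qv_t^-)-a(qv_t)=a(qv_t^-)\frac{\sqrt{v_t}-\sqrt{v_t^-}}{\sqrt{v_t}+\tau/\sqrt q}.$$

Summing over $q=\beta_2^i$ with the weights defining $c$, we get

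$$0\le c_t-c(v_t)\le c_t\frac{\sqrt{v_t}-\sqrt{v_t^-}}{\sqrt{v_t}+\tau}\le c_t\omega_t.\tag{8}$$

The first claim follows from (6), the first form of (7), the middle bound in (8), and $\sqrt{v_t}(\sqrt{v_t}-\sqrt{v_t^-})\le bg_t^2$. For the second, use the other form of (7) together with

$$c(v_t)|g_t|\le2\lambda\omega_t,\qquad c_t\beta_1|S_{t-1}|\le Mc_t\sqrt{v_t^-/b}\le2M\lambda.$$

(b) We always have $\lambda\omega_t|g_t|=a_tg_t^2\le\min\{g_t^2,\lambda|g_t|\}$. Thus

$$a_tg_t^2\le\begin{cases}4c_th_t^2,&|\xi_t|\le|h_t|,\\ 4\lambda^{2-\alpha}|\xi_t|^\alpha,&|\xi_t|>|h_t|.\end{cases}\tag{9}$$

The second case gives $\sum_jB_{t,j}^{(k)}\le4\tilde\sigma^2/\lambda$, which bounds $\langle B^2\rangle$. For the other claim, take $\mathbb E_t$ in (a) and use $|g_t|\le2|h_t|$ when $|\xi_t|\le|h_t|$.

(c) Given $\mathcal F_t$, we have $y_t+\phi_t=\Psi(g_t)$, where

$$\Psi(g)=c(v)(g+\beta_1S_{t-1}),\qquad v=v_t^-+bg^2.$$

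Inequality (6) holds for every value of $g$, so $|\Psi|\le2M\lambda$. The map $g\mapsto\sqrt v$ is $\sqrt b$-Lipschitz. Hence, almost everywhere,

$$|\Psi'|\le1+M\sup_{0<q\le1}\frac{\tau\sqrt{qv}}{(\sqrt{qv}+\tau)^2}\le2M.$$

It follows that

$$\mathbb E_tn_t^2\le\mathbb E_t(\Psi(g_t)-\Psi(h_t))^2\le16M^2\mathbb E_t\min\{\xi_t^2,\lambda^2\}\le16M^2\lambda^{2-\alpha}\mathbb E_t|\xi_t|^\alpha.$$

Sum over the coordinates.

(d) Since $a_t\le\beta_2^{-1/2}a_{t-1}$,

$$a_tv_t\le\sqrt{\beta_2}\,a_{t-1}v_{t-1}+b\,a_tg_t^2.$$

Sum over $t$, and apply $b/(1-\sqrt{\beta_2})\le2$ and (9).

(e) Since $v_t^-\ge\beta_2^iv_{t-i}$, we have $c_t\le2\beta_2^{-i/2}a_{t-i}$ for $1\le i\le t$. So $|\phi_t|\le2\sum_{i=1}^t\beta_1^{i/2}a_{t-i}|g_{t-i}|$. Apply Cauchy–Schwarz, $a^2\le a$ and (9). ∎

In the next three lemmas, the constants $C$ do not depend on $\theta$.

**Lemma 2.** *If $Ls\Gamma\le\theta$ and $\theta$ is small enough in terms of $\beta_1$, then*

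$$\mathcal E\le C\mathcal R_{\rm net}+C\theta^2(D+\langle B^2\rangle).$$

*Proof.* Collect the local models and public copies as the columns of $X_t$ and $\hat X_t$. Set

$$Y_t=X_t(I-J)\ \text{ for D-Adam},\qquad Y_t=\big(X_t(I-J),\ \sqrt{1+\delta}\,(X_t-\hat X_t)\big)\ \text{ for CD-Adam}.\tag{10}$$

Let $\mathcal Y_t=\mathbb E\|Y_t\|^2/K$, so $\mathcal Y_0=0$. A local step changes $Y$ by $-s\mathcal L(a_tm_t)$, where $\mathcal L$ is a fixed linear map on $d\times K$ arrays with $\|\mathcal L\|^2\le3$.

For $\ell p<T$, let $I_\ell$ be the set of iterations $i<T$ with $\ell p\le i<(\ell+1)p$, and put

$$P_\ell=\sum_{i\in I_\ell}\big(\langle n^2\rangle_i+\Gamma\langle\mu^2\rangle_i\big)+\kappa^{-1}\langle\phi^2\rangle_{\ell p}.$$

At a time $t\in I_\ell$, or at $t=(\ell+1)p<T$ just before communication, the state is

$$\Big(Y_{\ell p}-s\mathcal L\sum_{i=\ell p}^{t-1}n_i\Big)-s\mathcal L\Big(\sum_{i=\ell p}^{t-1}\mu_i+\phi_{\ell p}-\phi_t\Big).$$

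The $n_i$ are martingale differences, so the terms in the first bracket are orthogonal in mean square. By Young's inequality, the mean squared norm of the state, divided by $K$, is at most

$$(1+\kappa/2)\mathcal Y_{\ell p}+Cs^2\big(P_\ell+\kappa^{-1}\langle\phi^2\rangle_t\big).\tag{11}$$

Lemma 5 now gives $\mathcal Y_{(\ell+1)p}\le(1-\kappa/2)\mathcal Y_{\ell p}+Cs^2(P_\ell+P_{\ell+1})$. Thus $\sum_\ell\mathcal Y_{\ell p}\le Cs^2\kappa^{-1}\sum_\ell P_\ell$. Applying (11) within each period yields

$$\frac1T\sum_{t<T}\mathcal Y_t\le Cs^2\Big(\frac\Gamma T\sum_\ell P_\ell+\kappa^{-1}\langle\phi^2\rangle\Big).$$

Lemma 1(b) gives $\langle\mu^2\rangle\le C(H+\langle B^2\rangle)$. Lemma 1(e) and $\phi_0=0$ give

$$\langle\phi^2\rangle\le C(\tilde\sigma^2+H),\qquad \frac1T\sum_\ell\langle\phi^2\rangle_{\ell p}\le C(\tilde\sigma^2/p+H).$$

Using Lemma 1(c) and $x-z=(x-\bar x)+s\bar\phi$, we obtain

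$$\mathcal E\le CL^2s^2\big(\Gamma'\tilde\sigma^2+\Gamma^2(H+\langle B^2\rangle)\big).$$

Insert (5) and absorb the resulting term $C\theta^2\mathcal E$. ∎

**Lemma 3.** *We have*

$$M^2\langle c\,\omega^2u^2\rangle\le0.08\,D+CL\Delta/T+CL^2s^2\langle\bar y^2\rangle.$$

*Proof.* Let $a_t^-=a(v_t^-)$ and $\chi=1/(100M^2)$, so $b\le\chi$ by (3). Since

$$\omega_t^2=\frac{v_t-v_t^-}{(\sqrt{v_t}+\tau)^2}\le2\,\frac{\sqrt{v_t}-\sqrt{v_t^-}}{\sqrt{v_t}+\tau}=2\Big(1-\frac{a_t}{a_t^-}\Big),$$

we have $c_t\omega_t^2\le4(a_t^--a_t)$. Moreover,

$$a_{t-1}\ge(1-\chi)a_t^-,\qquad u_{t-1}^2\ge(1-\chi)u_t^2-(u_t-u_{t-1})^2/\chi.$$

Shifting the index and using $a_t^-\le c_t\le1$ gives

$$\sum_{t<T}(a_t^--a_t)u_t^2\le u_0^2+\sum_{t=1}^{T-1}\big(a_t^-u_t^2-a_{t-1}u_{t-1}^2\big)\le u_0^2+\sum_{t=1}^{T-1}\Big(2\chi c_tu_t^2+\frac{(u_t-u_{t-1})^2}\chi\Big).$$

Conclude with $\|\mathbf u_0\|^2\le2L\Delta$, $\|\mathbf u_t-\mathbf u_{t-1}\|\le Ls\|\bar{\mathbf y}_{t-1}\|$ and $8\chi M^2=0.08$. ∎

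**Lemma 4.** *Let $\mathcal Z=\big\langle\big((\overline{cr})^2+(\overline{c\hat\omega|r|})^2\big)/\bar c\big\rangle$. For $0<\theta\le1$,*

$$\mathcal Z\le C\theta^2(D+\mathcal E)+C\theta^{-2}\mathcal R_{\rm het}.$$

*Proof.* Fix a time and a coordinate, and let $\pi^2=\overline{\mathbb E_t(1-a_t)^2}$. By (4), both $\overline{(1-c)^2}$ and $\overline{\hat\omega^2}$ are at most $\pi^2$. For any array $q$, Cauchy–Schwarz gives

$$(\overline{cq})^2/\bar c\le\overline{cq^2}.\tag{12}$$

So each of the two ratios in $\mathcal Z$ is at most $\overline{r^2}$.

If $\bar c\ge1/2$, each ratio is also at most $2\pi^2\overline{r^2}$. For the first ratio this uses $\overline{cr}=\overline{(c-1)r}$, which holds because $\bar r=0$. If $\bar c<1/2$, then $\pi^2>1/4$. In both cases each ratio is at most $\overline{r^2}\min\{1,4\pi^2\}$.

Now $\sum_j\overline{r_j^2}\le\zeta^2$ and $(1-a_t)^2\le a_tv_t/\tau^2$. Lemma 1(d) therefore gives

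$$\mathcal Z\le2\zeta^2\min\{1,\ 32(H+\tilde\sigma^2)/\tau^2\}.$$

If $\zeta\le\theta\tau$, insert (5) and use $\min\{1,x+y\}\le x+\min\{1,y\}$. Otherwise $\mathcal Z\le2\zeta^2\le2\theta^{-2}\mathcal R_{\rm het}$. ∎

*Proof of Theorem 1.* Conditional independence gives $\langle\bar y^2\rangle=\langle\bar\mu^2\rangle+\langle n^2\rangle/K$. Summing the smoothness inequality along $\mathbf z_t$ gives

$$2\langle u\bar\mu\rangle\le\frac{2\Delta}{sT}+Ls\langle\bar y^2\rangle.$$

Let $\Xi=\bar\mu-\bar cu$. Then $2u\bar\mu=\bar cu^2+(\bar\mu^2-\Xi^2)/\bar c$. Since $\bar c\le1$,

$$D+(1-Ls)\langle\bar\mu^2\rangle\le\frac{2\Delta}{sT}+\frac{Ls\langle n^2\rangle}K+\langle\Xi^2/\bar c\rangle.\tag{13}$$

Lemma 1(b) and $h=u+r+e$ give

$$|\Xi|\le2M\,\overline{c\hat\omega}\,|u|+\Big(|\overline{cr}|+2M\,\overline{c\hat\omega|r|}+3M\,\overline{c|e|}+M\,\overline{cB}\Big).$$

Use $(x+y)^2\le2x^2+2y^2$, inequality (12), and $\hat\omega^2\le\mathbb E_t\omega^2$. Because $c_t$ and $u_t$ are $\mathcal F_t$-measurable,

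$$\langle\Xi^2/\bar c\rangle\le8M^2\langle c\,\omega^2u^2\rangle+C(\mathcal Z+\mathcal E+\langle B^2\rangle).$$

Insert this and Lemmas 2–4 into (13). Since $Ls\le\theta\le1$,

$$(0.36-C\theta^2)D+(1-C\theta)\langle\bar\mu^2\rangle\le C\Big(\frac\Delta{sT}+\frac{Ls\langle n^2\rangle}K+\langle B^2\rangle+\mathcal R_{\rm net}+\theta^{-2}\mathcal R_{\rm het}\Big).$$

Fix $\theta$ small enough in terms of $\beta_1$. Together with Lemma 2, this gives

$$D+\mathcal E\le C\Big(\frac\Delta{sT}+\frac{Ls\langle n^2\rangle}K+\langle B^2\rangle+\mathcal R_{\rm net}+\mathcal R_{\rm het}\Big)\le C\mathcal R,\tag{14}$$

where the last step uses Lemma 1(b) and (c).

It remains to remove the weights from $D$. Define

$$\Lambda_t^{(k)}=\max_j\frac1{a_{t,j}^{(k)}}\ge1,\qquad \Lambda_k=\frac1T\sum_{t<T}\mathbb E\Lambda_t^{(k)}.$$

Write HM for the harmonic mean over workers, which is concave and increasing. By (4),

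$$\|\mathbf u_t\|^2\le\mathrm{HM}(\Lambda_t^{(1)},\dots,\Lambda_t^{(K)})\sum_j\bar c_{t,j}u_{t,j}^2.$$

Also $\frac1T\sum_t\mathbb E\|\nabla f(\bar{\mathbf x}_t)-\mathbf u_t\|^2\le\mathcal E$. Cauchy–Schwarz and Jensen's inequality now yield

$$\mathcal G_T^2\le2(D+\mathcal E)\,\mathrm{HM}(\Lambda_1,\dots,\Lambda_K).\tag{15}$$

Since $\sqrt v-\tau\le v/(\sqrt v+\tau)$, we have

$$1/a_t\le2+a_tv_t/\tau^2.\tag{16}$$

The harmonic mean is at most the arithmetic mean, which by Lemma 1(d) is at most $2+8(H+\tilde\sigma^2)/\tau^2$. The first claim follows from (5), (14) and (15).

If $|g_t|\le G$ always, then $c_t\ge\tau/(G+\tau)$. The mean squared gradient norm is then at most $2(1+G/\tau)D+2\mathcal E$, and (14) gives the second claim. ∎

*Proof of Corollary 1.* From $\lambda\ge\varepsilon N$ we get $\tilde\sigma^2\le\varepsilon\lambda$. From $b\varepsilon\lambda\ge\varepsilon^2+\zeta^2$ we then get

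$$\frac{\tilde\sigma^2+\zeta^2+\varepsilon^2}{\tau^2}\le\frac{2\varepsilon\lambda}{b\lambda^2}\le\frac{2\varepsilon^2}{\varepsilon^2+\zeta^2}.$$

So the last two terms of $\mathcal R$ total at most $3\varepsilon^2$.

We also have $\tilde\sigma^2=\varepsilon^2N$. This holds by definition if $\alpha=2$, and because $\lambda=\varepsilon N$ otherwise. As $Ls=1/\Phi$, the step condition holds and the first three terms of $\mathcal R$ total at most $4\varepsilon^2$. Thus $\mathcal R\le7\varepsilon^2$, and the factor in parentheses in Theorem 1 is at most $15$. ∎

### A.2 Proof of Theorem 2

For large $T$, condition (3) and the step condition hold. Moreover $\mathcal R\to0$, so $H\to0$ by (5) and (14).

We first bound each $\Lambda_k$ separately. Write $v_t=v_t'+v_t''$, where $v_t'$ collects the terms $b\beta_2^{t-i}g_i^2$ with $|\xi_i|\le|h_i|$. The recursion in Lemma 1(d), applied to $v'$, gives $\langle av'\rangle\le8H$. For worker $k$ we have $\mathbb E\sum_jv_{t,j}''\le4\sigma_k^2$. By (16),

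$$1/a_t\le2+a_tv_t'/\tau^2+\sqrt{v_t''}/\tau.$$

Hence, for large $T$,

$$\Lambda_k\le2+\frac{8KH}{\tau^2}+\frac{2\sigma_k}\tau\le\frac{3(\sigma_k+\tau)}\tau.\tag{17}$$

Next we use a logarithmic telescoping sum, as in [26]:

$$\omega_t^2\le1-\beta_2\frac{v_{t-1}+\tau^2}{v_t+\tau^2}\le\ln\frac{v_t+\tau^2}{v_{t-1}+\tau^2}+2b.$$

Sum over $t$ and apply Jensen's inequality with $\mathbb E\Lambda_{T-1}^{(k)}\le T\Lambda_k$. For every coordinate of worker $k$ and large $T$,

$$\sum_{t<T}\mathbb E\omega_t^2\le2bT+2\ln(T\Lambda_k)\le2bT+3\ln T=5bT.$$

Thus $\langle\omega^2\rangle\le5bd$. Lemma 1(a) now gives a variance bound that is free of the noise levels:

$$\langle n^2\rangle\le\langle y^2\rangle\le16M^2\lambda^2\langle\omega^2\rangle\le80M^2d\tau^2.$$

Also $B_t\le2\mathbb E_t[\omega_t|\xi_t|]\le2\sigma(\mathbb E_t\omega_t^2)^{1/2}$, so $\langle B^2\rangle\le20bd\sigma^2$. The first inequality in (14) becomes

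$$D+\mathcal E\le C\Big(\frac{\tau\Delta}{\eta T}+\frac{\tau dL\eta}K+bd\sigma^2+\frac{L^2\eta^2\Gamma'\sigma^2}{\tau^2}\Big).$$

By (17), the harmonic mean in (15) is at most $3\sigma_{\rm H}/\tau$. Substituting $\eta$ and $b$ completes the proof. ∎

### A.3 Proof of Theorem 3

**Reduction.** Suppose that each worker receives bounded i.i.d. gradients, independent of its position and of the other workers. Suppose that their means average to $\varepsilon>0$, so $f(x)=\varepsilon x$.

The direction $m_t/(\sqrt{v_t}+\tau)$ differs by $o(1)$ from its stationary version, which is built from a two-sided i.i.d. sequence. Let $\psi$ be its stationary mean, averaged over workers. By the ergodic theorem, $\bar x_t/t\to-\eta\psi$ almost surely.

Local steps are bounded, so Lemma 5 gives $\sup_t\mathbb E\|Y_t\|^2<\infty$. Hence $\sum_{t\ge1}\|Y_t\|^2/t^2<\infty$ and $Y_t/t\to0$ almost surely. If $\psi<0$, every local model therefore tends to $+\infty$. Choose $R>0$ so that, with probability at least $1/2$, no local model ever falls below $-R$.

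Now add to every sample loss a convex $L$-smooth function whose derivative is $0$ for $x\ge-R$ and $\max\{-2\varepsilon,L(x+R)\}$ for $x<-R$. The new objective has a minimum and bounded stochastic gradients. The noise and heterogeneity are unchanged, and so is the trajectory on the event above. Thus $\mathcal G_T\ge\varepsilon/2$ for every $T$.

It suffices to give two examples with $\psi<0$, omitting either one if its $\varepsilon$ is zero.

**Rare large gradients.** Let $\varepsilon=\min\{\tilde\sigma^2,\tau^2\}/(64\lambda)$ and $q=\varepsilon/(8\lambda)\le1/512$. Every worker observes $16\lambda-\varepsilon$ with probability $q$ and $-\varepsilon$ otherwise. The mean is $\varepsilon$, and

$$\mathbb E|\xi|^\alpha\le2q(16\lambda)^\alpha\le64\varepsilon\lambda^{\alpha-1}\le\sigma^\alpha,\qquad \mathbb Eg^2\le\varepsilon^2+32\varepsilon\lambda\le\tau^2.$$

If $g_{t-i}$ takes the large value, then $g_{t-i}/(\sqrt{v_t}+\tau)\le(b\beta_2^i)^{-1/2}$. Conditionally on the other value, $v_t$ has mean at most $\tau^2$. By Jensen's inequality, $1/(\sqrt{v_t}+\tau)$ then has conditional mean at least $1/(2\tau)$. Summing with weights $(1-\beta_1)\beta_1^i$ gives

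$$\psi\le\frac{2q}{\sqrt b}-\frac{(1-q)\varepsilon}{2\tau}=\frac\varepsilon{4\tau}-\frac{(1-q)\varepsilon}{2\tau}<0.$$

**Unequal denominators.** Let $\varepsilon=\frac\zeta{20}\min\{1,(\sigma+\zeta)/\tau\}$ and $A=\sqrt{(\zeta+3\varepsilon)^2+\sigma^2}$. One third of the workers observe $\pm A$ with mean $\zeta+3\varepsilon$. Their variance is $\sigma^2$, so Assumption 2 holds. The other workers always observe $-\zeta/2$.

The means average to $\varepsilon$, and their variance across workers is $(\zeta+2\varepsilon)^2/2\le\zeta^2$. The stationary denominators are deterministic, so

$$\psi=\frac13\Big(\frac{\zeta+3\varepsilon}{A+\tau}-\frac\zeta{\zeta/2+\tau}\Big).$$

This is negative exactly when $3\varepsilon(\zeta/2+\tau)<\zeta(A-\zeta/2)$. The left side is at most $\frac9{40}\zeta(\zeta+\sigma)$. The right side is at least $\zeta A/2\ge\frac13\zeta(\zeta+\sigma)$.

Choosing the example with the larger $\varepsilon$ proves the theorem. ∎

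### A.4 Additional Lemmas

**Lemma 5.** *Let $Y$ and $Y^+$ be the state (10) just before and just after a communication step. Conditionally on everything before that step, $\mathbb E\|Y^+\|^2\le(1-\kappa)\|Y\|^2$.*

*Proof.* For D-Adam this follows from Definition 1.

For CD-Adam, put $A=I-W$, $U=X(I-J)$, $E=X-\hat X$ and $\|V\|_A^2=\operatorname{tr}(VAV^T)$. Then $0\preceq A\preceq2I$ and $\|U\|_A^2\ge\rho\|U\|^2$. The update gives

$$U^+=U-\gamma(U-E)A,\qquad \mathbb E\|E^+\|^2\le(1-\delta)\|E-\gamma(U-E)A\|^2.$$

Use $(1+\delta)(1-\delta)\le1$ and expand both squares. The mixed terms of first order in $\gamma$ cancel because $A$ is symmetric:

$$\mathbb E\|Y^+\|^2\le\|U\|^2+\|E\|^2-2\gamma\|U\|_A^2+2\gamma\|E\|_A^2+2\gamma^2\|(U-E)A\|^2.$$

The last term is at most $8\gamma^2(\|U\|_A^2+\|E\|_A^2)\le\gamma(\|U\|_A^2+\|E\|_A^2)$. Therefore

$$\mathbb E\|Y^+\|^2\le(1-\gamma\rho)\|U\|^2+(1+6\gamma)\|E\|^2.$$

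Finally, $\gamma\rho=\kappa$ and $1+6\gamma=1+\delta/2\le(1-\delta/4)(1+\delta)\le(1-\kappa)(1+\delta)$. ∎

The last lemma is a standard quadratic example, included for the comparison in Remark 4.

**Lemma 6.** *Replace the local Adam step by $-s\mathbf g_t^{(k)}$, and let $8\varepsilon^2\le L\Delta$. There is an instance with $d=2$, $\alpha=2$ and $\zeta=0$ on which, for every $s>0$, the bound $\mathcal G_T\le\varepsilon$ requires $T=\Omega(L\Delta\sigma_{\rm Q}^2/(K\varepsilon^4))$.*

*Proof.* Let $\ell=8\varepsilon^2/\Delta\le L$. Give every worker the loss $\frac L2x_1^2+\frac\ell2x_2^2$ and start from $(0,4\varepsilon/\ell)$. Worker $k$ has Gaussian noise of variance $\sigma_k^2$ in the first coordinate. The average iterate then follows SGD with noise variance $\sigma_{\rm Q}^2/K$.

The second gradient coordinate is $4\varepsilon(1-s\ell)^t$. So $\mathcal G_T\le\varepsilon$ forces $T\ge4$ and $s\ell T>1/2$. For $t\ge T/2$ we then have $Lst\ge1/4$, and the first gradient coordinate is a centered Gaussian with variance

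$$\frac{(Ls)^2\sigma_{\rm Q}^2}K\sum_{i<t}(1-Ls)^{2i}\ge\frac{Ls\,\sigma_{\rm Q}^2}{6K}.$$

Hence $Ls\,\sigma_{\rm Q}^2=O(K\varepsilon^2)$. Combining this with $T>1/(2s\ell)$ proves the claim. ∎
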